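\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\D}{\overline{\mathbb D}}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}

\begin{document}

\title[On the least norm of inverses of confluent Vandermonde matrices]{On the least norm of inverses of confluent Vandermonde matrices with prescribed multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix multiplicities $\ell_1\ge\dots\ge\ell_n$, $n\ge2$, with sum $N$, and minimize the row-wise norm of the inverse confluent Vandermonde matrix over all nodes in the closed unit disk. We show that, up to absolute constant factors and an additive $O(\log N)$, the logarithm of the infimum is
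$\ell_2\log\frac{N+\ell_1}{N-\ell_1}+\frac1N(\ell_2^2+\dots+\ell_n^2)$.
If at most two nodes are multiple, we determine the infimum itself up to a power of $N$.
\end{abstract}
\maketitle

\section{Introduction and main results}

Fix integers $\ell_1\ge\ell_2\ge\dots\ge\ell_n\ge1$, where $n\ge2$, and denote their sum by $N$. The nodes $x_1,\dots,x_n$ will be distinct points of the closed unit disk $\D$, whose boundary is $\T$. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute as well.

\begin{defn}
The \emph{confluent Vandermonde matrix} $V$ has one column for each pair $(j,k)$ with $1\le j\le n$ and $0\le k<\ell_j$, namely the $k$-th derivative of $(1,z,\dots,z^{N-1})^T$ at $x_j$. We write $u_{j,k}$ for the corresponding row of $V^{-1}$ and put
\[
\|V^{-1}\|_\infty=\max_{j,k}\|u_{j,k}\|_1,\qquad
\kappa=\kappa(\ell_1,\dots,\ell_n)=\inf_{x_1,\dots,x_n\in\D}\|V^{-1}\|_\infty .
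\]
\end{defn}

Extending Gautschi's estimates for multiplicities at most two \cite{Ga62,Ga63}, Batenkov \cite{Ba} proved that nodes at mutual distances at least $\delta$ satisfy
\begin{equation}\label{eq:bat}
\|u_{j,k}\|_1\le\Bigl(\frac2\delta\Bigr)^N\frac{2}{k!}\Bigl(\frac12+\frac N\delta\Bigr)^{\ell_j-1-k}.
\end{equation}
For $n\ge3$ the resulting bound on $\|V^{-1}\|_\infty$ is at least exponential in $N$, wherever the nodes lie. We ask how much of this growth is forced by the multiplicities alone. The answer is given by $\kappa$, since no improvement of \eqref{eq:bat}, under any hypothesis on the position of the nodes, can go below it.

Optimal nodes and lower bounds valid for all nodes have been studied mainly on the real line, see \cite{Ga75,GI,Be} for simple nodes and \cite{Li} for confluent ones. In the disk the problem is trivial for simple nodes, where the roots of unity give $\kappa=1$. The estimates in \cite{Pan,SU} (simple nodes) and \cite{BD} (double nodes) describe instead the effect of a poor distribution of the nodes. We are not aware of earlier estimates of $\kappa$ for general multiplicities.

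To state our results, let
\[
\psi(t)=\int_0^t\artanh s\,ds=\tfrac12\bigl[(1+t)\log(1+t)+(1-t)\log(1-t)\bigr]\ge\frac{t^2}2,\qquad |t|\le1,
\]
and
\[
\Lambda(a,b)=\frac N2\Bigl[\psi\Bigl(\frac{a+b}N\Bigr)-\psi\Bigl(\frac{a-b}N\Bigr)\Bigr],\qquad
\Phi=\ell_2\artanh\frac{\ell_1}N+\frac1{2N}\sum_{j=2}^n\ell_j^2 .
\]
Since $\artanh$ is convex on $[0,1)$,
\begin{equation}\label{eq:convex}
\Lambda(\ell_1,\ell_2)=\frac12\int_{\ell_1-\ell_2}^{\ell_1+\ell_2}\artanh\frac sN\,ds\ \ge\ \ell_2\artanh\frac{\ell_1}N\ \ge\ \frac{\ell_1\ell_2}N .
\end{equation}

\begin{thm}\label{thm:lower}
For every choice of distinct nodes in $\D$,
\[
\max_j\|u_{j,0}\|_1\ge cN^{-4}\exp\max\Bigl\{\Lambda(\ell_1,\ell_2),\ \frac1{2N}\sum_{j=2}^n\ell_j^2\Bigr\}.
\]
\end{thm}

Only the rows with $k=0$ appear here, so the bound is unaffected by rescaling the derivative columns of $V$. Up to a constant in the exponent and a power of $N$, it is attained for all multiplicities.

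\begin{thm}\label{thm:upper}
There are nodes in $\D$, at mutual distances at least $1/N$, for which $\|V^{-1}\|_\infty\le CN^3e^{C\Phi}$. Consequently
\[
cN^{-4}e^{\Phi/2}\le\kappa\le CN^3e^{C\Phi}.
\]
\end{thm}

Moreover, neither exponent in Theorem \ref{thm:lower} can be multiplied by a constant greater than one.

\begin{thm}\label{thm:exact}
\textup{(a)} If $\ell_j=1$ for all $j\ge3$, then
\[
\log\kappa=\Lambda(\ell_1,\ell_2)+O(\log N).
\]
\textup{(b)} Suppose that $q$ divides $N$, that $\ell_1=\dots=\ell_{2q}=\ell$, and that all other multiplicities equal $1$. Then
\[
\frac{(2q-1)\ell^2}{2N}-C\log N\le\log\kappa\le\frac N{2q}\,\psi\Bigl(\frac{2q\ell}N\Bigr)+C\log N .
\]
In particular, $\log\kappa\sim\frac1{2N}\sum_{j\ge2}\ell_j^2$ if $q\to\infty$, $q\ell/N\to0$ and $q\ell^2/(N\log N)\to\infty$.
\end{thm}

Thus, along a sequence of multiplicity vectors, $\kappa$ is polynomially bounded if and only if $\Phi=O(\log N)$. When $\ell_1\le N/2$ this condition reads
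\[
\ell_1\ell_2+\ell_2^2+\dots+\ell_n^2=O(N\log N).
\]
Also, since $\ell_2^2/N\le\Phi\le\frac12\ell_2\log(2eN/\ell_2)$, exponential growth in $N$ is unavoidable if and only if the \emph{second} largest multiplicity is at least a fixed fraction of $N$. A single multiple node of any order, among simple ones, costs only a power of $N$. Two nodes of multiplicity $\lfloor N^{3/4}\rfloor$, among simple ones, give $\kappa=\exp((1+o(1))\sqrt N)$. We do not determine the constant in the exponent for general multiplicities, and we have not optimized the powers of $N$.

The proofs turn the problem into one about the lemniscates of the node polynomial, and they use several known ideas. Lemma \ref{lem:cut} rests on the relation between residues and homoclinic trajectories of a polynomial vector field, which goes back to Douady, Estrada and Sentenac; see \cite{BrD}. The function in Lemma \ref{lem:U} is the equilibrium potential of a Jacobi weight \cite{ST}, transferred to the circle. Lemma \ref{lem:many} is an additive form of the principle that a zero of order $\ell$ on $\T$ raises the norm of a polynomial by a factor $\exp(c\ell^2/N)$; see \cite{LSV} for the sharp one-point result and \cite{TV,AB,To12} for several zeros. Discretization at centers of mass, as in Lemma \ref{lem:disc}, is taken from \cite{To94}. All the lemmas are proved in Section \ref{sec:lemmas}, and the theorems in Sections \ref{sec:lower}--\ref{sec:exact}.

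\section{Technical lemmas}\label{sec:lemmas}

\begin{defn}
Let
\[
\omega(z)=\prod_{j=1}^n(z-x_j)^{\ell_j},\qquad M=\max_{\T}|\omega|\le2^N .
\]
The nodes are \emph{isolated at level} $\lambda\ge0$ if no component of $\{z\in\C:|\omega(z)|<Me^{-\lambda}\}$ contains two of them.
\end{defn}

The set in this definition lies in $\{|z|<3\}$, and its components are simply connected by the maximum principle. Let $p_{j,k}$ be the polynomial of degree less than $N$ with coefficient vector $u_{j,k}$. It is characterized by $p_{j,k}^{(t)}(x_i)=\delta_{ij}\delta_{tk}$ for $0\le t<\ell_i$.

\begin{lem}\label{lem:iso}
If the nodes are isolated at level $\lambda$, then $\|V^{-1}\|_\infty\le CN^3e^\lambda$.
\end{lem}

\begin{proof}
Choose $m\in[\frac12Me^{-\lambda},Me^{-\lambda}]$ which is not the modulus of a critical value of $\omega$. The lemniscate $|\omega|=m$ consists of Jordan curves $\Gamma_1,\dots,\Gamma_n$ in $\{|z|\le3\}$, where $\Gamma_j$ surrounds $x_j$ and no other node. It meets every line in at most $2N$ points, so its length is $O(N)$ by Crofton's formula. Hermite's formula gives
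\[
p_{j,k}(z)=\frac1{2\pi i}\int_{\Gamma_j}\frac{(\zeta-x_j)^k}{k!\,\omega(\zeta)}\cdot\frac{\omega(z)-\omega(\zeta)}{z-\zeta}\,d\zeta .
\]
The first factor has modulus at most $e^4/m$. Write $\omega(z)-\omega(\zeta)=\sum f_rz^r$, so that $\sum|f_r|\le2M\sqrt{N+1}$ by Parseval's identity. The coefficient of $z^s$ in the second factor is
\[
\sum_{r>s}f_r\zeta^{r-s-1}=-\sum_{r\le s}f_r\zeta^{r-s-1}.
\]
Using the left side for $|\zeta|\le1$ and the right side otherwise, we bound it by $\sum|f_r|$. Summing over $s<N$ and integrating gives $\|u_{j,k}\|_1\le CN^{5/2}M/m$.
\end{proof}

The next lemma is a converse. Its proof finds a contour on which no cancellation occurs. Let $d(z)$ be the distance from $z$ to the nearest node.

\begin{lem}\label{lem:cut}
Let $K=\max_j\|u_{j,0}\|_1$. Every path in $\C$ joining two different nodes contains a point $\zeta$, not a node, at which
\[
\frac{|\omega(\zeta)|}{d(\zeta)}\ge\frac{cM}{N^2K}.
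\]
\end{lem}

\begin{proof}
Note that $K\ge|p_{j,0}(x_j)|=1$. Pick $z_0\in\T$ with $|\omega(z_0)|=M$. The form
\[
\eta=\frac{dz}{(z-z_0)\,\omega(z)}
\]
is holomorphic on $\Sigma=\widehat\C\setminus\{z_0,x_1,\dots,x_n\}$ and vanishes only at $\infty$. The principal part of $1/\omega$ at $x_j$ is $p_{j,0}/\omega$. Hence the residue of $\eta$ at $x_j$ is $-p_{j,0}(z_0)/\omega(z_0)$, which has modulus at most $K/M$.

Measure lengths on $\Sigma$ by $|\eta|$. The punctures are infinitely far away, so closed balls are compact. Given two nodes $x_i\ne x_j$, consider the loops in $\Sigma$ based at $\infty$ along which $\arg\frac{z-x_i}{z-x_j}$ has a nonzero increment. This property is preserved by uniform limits in $\Sigma$. By the Arzel\`a--Ascoli theorem there is therefore a shortest such loop $\Gamma$.

The loop $\Gamma$ visits $\infty$ only at its ends, since otherwise one of its two subloops would be a shorter competitor. Elsewhere it is locally shortest, hence straight in the local coordinate $\int\eta$. In the arclength parametrization it thus solves $\dot z=e^{i\varphi}(z-z_0)\omega(z)$ with a constant $\varphi$. A solution that meets itself is periodic and cannot tend to $\infty$. So $\Gamma$ is a Jordan curve on the sphere, and it separates $x_i$ from $x_j$. As $\eta$ has constant argument along $\Gamma$, the residue theorem on the side not containing $z_0$ gives
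\begin{equation}\label{eq:length}
\int_\Gamma|\eta|=\Bigl|\int_\Gamma\eta\Bigr|\le\frac{2\pi NK}M .
\end{equation}

A path from $x_i$ to $x_j$ meets $\Gamma$ at some point $\zeta$. If $|\zeta|\ge3$, then $|\omega(\zeta)|/d(\zeta)\ge2^{N-1}\ge M/2$. Otherwise, on the disk $|z-\zeta|\le d(\zeta)/N$ we have $|\omega(z)|\le e|\omega(\zeta)|$ and $|z-z_0|\le6$. Since $\Gamma$ leaves this disk, the left side of \eqref{eq:length} is at least $d(\zeta)/(6eN|\omega(\zeta)|)$.
\end{proof}

We now introduce a comparison function. Let $a>0$, $b\ge0$, $a+b<N$, and put $\alpha=a/N$, $\beta=b/N$,
\[
Q(w)=1+(w^2-1)\Bigl(\alpha^2-\frac{\beta^2}{w^2}\Bigr),\qquad E=\{w\in i\mathbb R:Q(w)\ge0\}.
\]
Then $E=\{iy:s\le|y|\le t\}$ for some $0\le s<t$, with $s>0$ if $b>0$. Let $g$ be the Green function of $\widehat\C\setminus E$, extended by zero to $E$, and set
\[
U(w)=a\,g(w,\infty)+b\,g(w,0)-N\,g(w,-1).
\]
The middle term is omitted if $b=0$. The substitution $w=\frac{1+z}{1-z}$ turns $U$ into a function $\widetilde U(z)$, and $E$ into a set $\widetilde E\subset\T$.

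\begin{lem}\label{lem:U}
\textup{(i)} If $b=0$, then $\widetilde U(0)=U(1)=N\psi(\alpha)$.

\textup{(ii)} If $b>0$, then $U\ge\Lambda(a,b)$ on $(0,\infty)$, and $U\le\Lambda(a,b)$ on the circle $|w|=b/a$.

\textup{(iii)} Let $a,b\ge1$. Then $\widetilde U\ge0$ on $\T$, the points $\pm1$ are at distance at least $2/N$ from $\widetilde E$, and $|\widetilde U|\le C$ within distance $1/N$ of $\widetilde E$. Moreover, for some real number $U_0$,
\[
\widetilde U(z)=U_0-a\log|z-1|-b\log|z+1|-\int\log|z-\zeta|\,d\nu(\zeta),
\]
where $\nu$ is a measure on $\widetilde E$ of mass $N-a-b$ with $0\le d\nu\le N\,d\theta/2\pi$.
\end{lem}

\begin{proof}
Put $\sigma=\alpha+\beta$, $\tau=\alpha-\beta$, $X=\alpha w+\beta/w$ and $Y=\alpha w-\beta/w$. Then
\[
Q=X^2+1-\sigma^2=Y^2+1-\tau^2 .
\]
With the principal square root, $R=X\sqrt{1+(1-\sigma^2)/X^2}$ is an odd branch of $\sqrt Q$ off $E$. It has positive real part in the right half-plane, and $R(\pm1)=\pm1$. Consider the form
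\begin{equation}\label{eq:df}
df=\frac{R-1}{w^2-1}\,dw=\frac{\alpha^2-\beta^2/w^2}{1+R}\,dw=\frac{\sigma\,dX+\tau\,dY}{2(1+R)} .
\end{equation}
Its only poles off $E$ are at $\infty$, $0$ (if $b>0$) and $-1$, where $f$ behaves like $\alpha\log w$, $-\beta\log w$ and $\log(w+1)$. Along both sides of $E$ it is purely imaginary. Hence $\operatorname{Re}f$ is single-valued and constant on each component of $E$. These constants agree, by symmetry under conjugation. Normalizing them to be zero, we get $U=N\operatorname{Re}f$.

We shall use the identity
\begin{equation}\label{eq:int}
\rho\int_0^\rho\frac{dx}{1+\sqrt{x^2+1-\rho^2}}=\psi(\rho),\qquad|\rho|<1 .
\end{equation}
To check it for $\rho\ne0$, put $\rho=\tanh\theta_0$ and $x=\sinh\theta/\cosh\theta_0$. A primitive of the integrand is
$\theta-\rho^{-1}\log\bigl(\cosh\frac{\theta+\theta_0}2/\cosh\frac{\theta-\theta_0}2\bigr)$,
so the left side equals $\rho\theta_0-\log\cosh\theta_0=\psi(\rho)$.

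(i) Integrate \eqref{eq:df} from $0\in E$ to $1$ and apply \eqref{eq:int}.

(ii) By \eqref{eq:df}, the minimum of $U$ on $(0,\infty)$ is attained at $\beta/\alpha$, where $X=\sigma$ and $Y=-\tau$. To evaluate it, integrate from $i\sqrt{\beta/\alpha}\in E$ along a quarter circle to $\sqrt{\beta/\alpha}$, and then along the real axis. On this path $R>0$, and $X$ is real and starts at $0$. The variable $Y$ is imaginary on the quarter circle, and afterwards is real and starts at $0$. So \eqref{eq:int} gives $U(\beta/\alpha)=\frac N2[\psi(\sigma)-\psi(\tau)]=\Lambda(a,b)$.

For $w=(\beta/\alpha)e^{i\varphi}$ with $|\varphi|<\pi/2$ we have
$\partial_\varphi U=-2N\alpha\beta\sin\varphi\,\operatorname{Re}\frac1{1+R}$.
Thus $U\le\Lambda(a,b)$ on the right half of the circle. The same holds on the left half, because for $\operatorname{Re}w\ge0$
\[
U(w)-U(-\bar w)=N\bigl(g(w,1)-g(w,-1)\bigr)=N\log\Bigl|\frac{w+1}{w-1}\Bigr|\ge0 .
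\]

(iii) Off $E$, the derivative $\partial_yU(iy)=N\operatorname{Im}R/(1+y^2)$ is negative for $0<y<s$ and positive for $y>t$. So $U\ge0$ on the imaginary axis. In the variable $z$,
\[
df=\frac{R-1}{2z}\,dz,\qquad Q=1+\frac{4\alpha^2z}{(1-z)^2}-\frac{4\beta^2z}{(1+z)^2}.
\]
On $\widetilde E$ we have $0\le Q=1-4\alpha^2|1-z|^{-2}-4\beta^2|1+z|^{-2}\le1$. Therefore $|1-z|\ge2\alpha\ge2/N$ and $|1+z|\ge2\beta\ge2/N$ there. Within distance $1/N$ of $\widetilde E$ it follows that $|Q|\le C$, hence $|\nabla\widetilde U|\le CN$ and $|\widetilde U|\le C$.

Finally, the radial derivative of $\widetilde U$ drops by $N\sqrt Q$ across $\widetilde E$. The Riesz measure on $\widetilde E$ is thus $d\nu=N\sqrt Q\,d\theta/2\pi$. Since $\widetilde U=-N\log|z|+O(1)$ at infinity, Liouville's theorem gives both the representation and the mass of $\nu$.
\end{proof}

\begin{defn}
A function $v$ is \emph{admissible} if it is superharmonic on $\C$ and $v(z)\ge-N\log^+|z|$ everywhere. It has a \emph{pole of weight} $a>0$ at $x$ if $v(z)+a\log|z-x|$ is bounded below near $x$.
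\end{defn}

\begin{lem}\label{lem:two}
Let $v$ be admissible, with poles of weights $a,b$ at distinct points $x,x'\in\D$, where $a+b<N$. Then $v\ge\Lambda(a,b)$ on some path from $x$ to $x'$.
\end{lem}

\begin{proof}
Shrinking $\D$ first towards $x$ and then towards $x'$, we find a closed disk in $\D$ with both points on its boundary. Let $w$ be a M\"obius coordinate in which this disk is the right half-plane, $x=\infty$ and $x'=0$. The point $z=\infty$ becomes a point $p$ with $\operatorname{Re}p<0$. After multiplying $w$ by a positive number, we may assume that $p$ lies on the circular arc from $is$ through $-1$ to $-is$. In particular $|\operatorname{Re}p|\le1$. As $v\ge0$ on $E$, the minimum principle gives
\[
v\ge a\,g(w,\infty)+b\,g(w,0)-N\,g(w,p).
\]
By Lemma \ref{lem:U}(ii), it suffices to show that $g(w,p)\le g(w,-1)$ for each $w>0$.

In the left half-plane, $g(w,\cdot)$ is the Poisson integral of the even function $\gamma(y)=g(w,iy)$. Now $2\gamma(y)=g(w,iy)+g(w,-iy)$ is the value at $-y^2$ of the Green function of $\widehat\C\setminus[-t^2,-s^2]$ with pole $w^2>0$. Mapping this domain onto a disk, symmetrically with respect to the real axis, we see that $\gamma$ decreases on $[0,s]$, vanishes on $[s,t]$ and increases on $[t,\infty)$.

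The harmonic measure of $[-iy,iy]$ at $p$ is $\theta_p(y)/\pi$, where the angle $\theta_p(y)\in(0,\pi)$ is given by
\[
2y\cot\theta_p(y)=\frac{|p|^2-y^2}{|\operatorname{Re}p|}.
\]
So $2y(\cot\theta_p-\cot\theta_{-1})$ is an affine function of $y^2$ with slope $1-|\operatorname{Re}p|^{-1}\le0$. By the choice of $p$ it vanishes at $y=s$. Hence $\theta_p\le\theta_{-1}$ for $y\le s$, and $\theta_p\ge\theta_{-1}$ for $y\ge s$. Thus the sets $\{|y|<y_1\}$ with $y_1\le s$, and $\{|y|>y_2\}$ with $y_2\ge t$, have no more harmonic measure at $p$ than at $-1$. Every set $\{\gamma>h\}$, $h>0$, is a disjoint union of at most two such sets. Integration over $h$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:many}
If an admissible function $v$ has poles of weights $a_1,\dots,a_m<N$ at distinct points of $\D$, then
\[
v(0)\ge N\sum_{j=1}^m\psi\Bigl(\frac{a_j}N\Bigr)\ge\frac1{2N}\sum_{j=1}^ma_j^2 .
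\]
\end{lem}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $x$ be the pole of weight $a_m$. We may assume $x\ne0$, as otherwise $v(0)=\infty$. Take $\widetilde U$ with $a=a_m$ and $b=0$. The arc $x\widetilde E$ lies in $\D$, so $v(z)\ge\widetilde U(z/x)$ by the minimum principle.

The function $W(z)=\widetilde U(z/x)+N\log^+|z|$ is continuous off $x$, vanishes on $x\widetilde E$, and is subharmonic off $x\widetilde E\cup\{x\}$. Hence $W^+$ is subharmonic on $\C\setminus\{x\}$. The difference $v-W^+$ is superharmonic there and is at least $-N\log^+|z|$. It therefore extends across $x$ to an admissible function, which retains the other $m-1$ poles. Since $W^+(0)=N\psi(a_m/N)$ by Lemma \ref{lem:U}(i), the induction hypothesis gives the result.
\end{proof}

Our last lemma replaces a measure by nodes of prescribed multiplicities.

\begin{lem}\label{lem:disc}
Let $d\nu=\varrho\,d\theta/2\pi$ be a measure on $\T$ with $0<D/2\le\varrho\le D$. Suppose that its mass is $\sum_{j\in J}\ell_j$, where $\ell_j\le H$ for $j\in J$. Put $r_j=\ell_j/(2D)$. There are points $x_j\in\T$, $j\in J$, with $|x_i-x_j|\ge2(r_i+r_j)$ for $i\ne j$, such that for $|z|\le2$
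\[
\sum_{j\in J}\ell_j\log|z-x_j|=\int\log|z-\zeta|\,d\nu(\zeta)-\sum_{j\in J}\ell_j\log^+\frac{r_j}{|z-x_j|}+O(H).
\]
\end{lem}

\begin{proof}
Cut $\T$ into arcs $I_j$ with $\nu(I_j)=\ell_j$, so that $4\pi r_j\le|I_j|\le8\pi r_j$. Let $x_j=e^{i\theta_j}$, where $\theta_j$ is the $\nu$-mean of the angle on $I_j$. The bounds on $\varrho$ show that $\theta_j$ is at least $|I_j|/4$ away from both ends of $I_j$. This gives the separation.

It remains to add up the errors
\[
e_j=\ell_j\log\max\{|z-x_j|,r_j\}-\int_{I_j}\log|z-\zeta|\,d\nu(\zeta).
\]
If $|z-x_j|\le2|I_j|$, then $|e_j|\le C\ell_j$, because $\int_{I_j}\bigl|\log(|z-\zeta|/r_j)\bigr|\,d\nu\le CDr_j$. Otherwise expand $\log|z-e^{i\theta}|$ about $\theta_j$. The linear term integrates to zero, and the second derivative has modulus at most $|z|/|z-e^{i\theta}|^2$. So $|e_j|\le C\ell_jr_j^2/|z-x_j|^2$. In both cases
\[
|e_j|\le C\int_{I_j}\min\Bigl\{1,\frac{(H/D)^2}{|z-\zeta|^2}\Bigr\}\,d\nu(\zeta),
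\]
and the same integral over all of $\T$ is $O(H)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

By Bernstein's inequality, $|\omega'|\le NM$ on $\D$. Hence $|\omega(z)/(z-x_j)|\le NM$ on $\D$, and $|\omega(z)/(z-x_j)|\le NM|z|^{N-1}$ outside $\D$. It follows that
\[
v(z)=\log\frac{NM\,d(z)}{|\omega(z)|}=\min_j\log\frac{NM|z-x_j|}{|\omega(z)|}
\]
is admissible. It is continuous with values in $(-\infty,\infty]$, and it has a pole of weight $\ell_j-1$ at each multiple node $x_j$. Put $\lambda=\log(CN^3K)\ge0$, with $K$ as in Lemma \ref{lem:cut} and $C$ large. By that lemma, every path between two nodes contains a point where $v\le\lambda$.

If $\ell_2\ge2$, Lemma \ref{lem:two} now gives $\lambda\ge\Lambda(\ell_1-1,\ell_2-1)$. If $\ell_2=1$ this holds too, the right side being zero. Therefore
\begin{equation}\label{eq:first}
\lambda\ge\Lambda(\ell_1,\ell_2)-\frac12\int_{N-2}^N\artanh\frac sN\,ds\ge\Lambda(\ell_1,\ell_2)-\frac12\log N-C .
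\end{equation}

Next let $\Omega$ be the component of $\{v>\lambda\}$ containing $0$, or the empty set if $v(0)\le\lambda$. It contains at most one node. Define $v^*=\lambda$ on $\Omega$ and $v^*=v$ elsewhere. This function is continuous, and $v^*\le v$ with equality on $\partial\Omega$. Hence it is superharmonic, and it is admissible because $\lambda\ge0$. It retains all the poles of $v$ except at most one. Since $\ell_1$ is the largest multiplicity, Lemma \ref{lem:many} yields
\begin{equation}\label{eq:second}
\lambda\ge v^*(0)\ge\frac1{2N}\sum_{j=2}^n(\ell_j-1)^2\ge\frac1{2N}\sum_{j=2}^n\ell_j^2-1 .
\end{equation}
The theorem follows from \eqref{eq:first} and \eqref{eq:second}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The lower bound for $\kappa$ follows from Theorem \ref{thm:lower} and \eqref{eq:convex}. By Lemma \ref{lem:iso}, it remains to construct nodes isolated at level $C\Phi$. Let $A\ge128$ be an absolute constant, to be fixed below. Call the index $j$ \emph{heavy} if $\ell_j>A\Phi$, and \emph{light} otherwise. Heavy nodes will be placed inside the disk, and the nodes on $\T$ will compensate for them.

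\medskip\noindent\emph{Case 1: all $j\ge2$ are light.}
Put $x_1=0$. Choose the other nodes by Lemma \ref{lem:disc}, with $\varrho=D=N-\ell_1$ and $H=A\Phi$. For $|z|\le2$,
\[
\log|\omega(z)|=\ell_1\log|z|+D\log^+|z|-\sum_{j\ge2}\ell_j\log^+\frac{r_j}{|z-x_j|}+O(A\Phi).
\]
So $\log M\le CA\Phi$. For $j\ge2$, the circle $|z-x_j|=\ell_j/(2N)$ surrounds no node but $x_j$, and on it
\[
\log|\omega|\ge-\ell_j-\ell_j\log\frac N{N-\ell_1}-CA\Phi\ge-CA\Phi .
\]
Here we used $\log\frac N{N-\ell_1}\le2\artanh\frac{\ell_1}N$. The nodes are thus isolated at level $CA\Phi$, and their mutual distances are at least $1/N$.

\medskip\noindent\emph{Case 2: the indices $1$ and $2$ are heavy.}
Since $\ell_1\ell_2\le N\Phi$, we have $\ell_1<N/A$. Put $L_1=1$, and $L_j=\ell_j^2/(N\Phi)$ for heavy $j\ge2$. These numbers add up to at most $3$. We can therefore choose disjoint arcs $T_j\subset\T$ of lengths $L_j$. Let $\xi_j$ be the midpoint of $T_j$, and define the heavy nodes by
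\[
x_j=(1-\varepsilon_j)\xi_j,\qquad\varepsilon_j=\frac{8\ell_j}N\le\frac{8L_j}A\le\frac{L_j}{16}.
\]
Below, sums over $i$ run over heavy indices. We have
\begin{equation}\label{eq:weight}
\ell_i(1-|x_i|^2)\le16\,\ell_i^2/N,\qquad\text{and}\qquad\ell_i^2/N=\Phi L_i\quad\text{for }i\ge2 .
\end{equation}
As the arcs are disjoint, for all $\xi\in\T$ and $L>0$
\begin{equation}\label{eq:sum}
\sum_i\frac{L_i}{(|\xi-\xi_i|+L_i+L)^2}\le\int_\T\frac{|d\zeta|}{(|\xi-\zeta|+L)^2}\le\frac CL .
\end{equation}

The light nodes will follow the density
\[
\varrho(\zeta)=N-\sum_i\ell_i\frac{1-|x_i|^2}{|\zeta-x_i|^2},\qquad\zeta\in\T .
\]
We claim that $\varrho\ge N/2$. At most one index $i$ has $\zeta\in T_i$, and its term is at most $2\ell_i/\varepsilon_i=N/4$. For the others, $|\zeta-x_i|\ge\frac12|\zeta-\xi_i|\ge L_i/(2\pi)$. Also $L_i\ge L:=A^2\Phi/N$ for $i\ge2$. By \eqref{eq:weight} and \eqref{eq:sum}, these other terms add up to at most
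\[
C\ell_1^2/N+C\Phi/L\le CN/A^2,
\]
with $C$ independent of $A$. We now fix $A$ so large that this is at most $N/4$, which proves the claim.

The mass of $\varrho\,d\theta/2\pi$ is the sum of the light multiplicities. Choose the light nodes by Lemma \ref{lem:disc}, with $D=N$ and $H=A\Phi$. The disks $B_j=\{|z-x_j|\le r_j\}$, for light $j$, are disjoint. They contain no heavy node, since $r_j\le\varepsilon_i/16$. The integral of $\log|z-\zeta|$ against the Poisson kernel at $x_i$ is $\log|1-\bar x_iz|$ for $z\in\D$, and $\log|z-x_i|$ otherwise. Hence for $|z|\le2$
\begin{equation}\label{eq:omega}
\log|\omega(z)|=N\log^+|z|-G(z)-\sum_{j\text{ light}}\ell_j\log^+\frac{r_j}{|z-x_j|}+O(\Phi),
\end{equation}
where $G(z)=0$ for $|z|\ge1$, while for $|z|<1$
\begin{equation}\label{eq:G}
G(z)=\sum_i\ell_i\log\Bigl|\frac{1-\bar x_iz}{z-x_i}\Bigr|\le(1-|z|)\sum_i\ell_i\frac{1-|x_i|^2}{|z-x_i|^2}.
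\end{equation}
The inequality follows from $|1-\bar xz|^2=|z-x|^2+(1-|z|^2)(1-|x|^2)$. By \eqref{eq:omega}, $\log M\le C\Phi$. We next bound $G$ on a circle around each node other than $x_1$.

Let $j$ be light, $z\in\partial B_j$, $|z|<1$, and $\zeta=z/|z|$. Then $|z-\zeta|\le r_j\le\varepsilon_i/16$, so $|z-x_i|\ge\frac12|\zeta-x_i|$ for all heavy $i$. By \eqref{eq:G},
\[
G(z)\le4r_j\bigl(N-\varrho(\zeta)\bigr)\le\ell_j\le A\Phi .
\]

Let $j\ge2$ be heavy, and let $S_j$ be the circle $|z-\xi_j|=L_j/8$. It surrounds $x_j$ at distance at least $L_j/16$. For heavy $i\ne j$ we have $|\xi_i-\xi_j|\ge(L_i+L_j)/\pi$. Thus $x_i$ lies outside $S_j$, at distance at least $\frac12|\xi_i-\xi_j|$ from it. By \eqref{eq:G}, \eqref{eq:weight}, and \eqref{eq:sum} with $L=L_j$, on $S_j$ we have
\[
G\le CL_j\Bigl(\frac{\ell_1^2}N+\frac\Phi{L_j}+\Phi\sum_{i\ne1,j}\frac{L_i}{|\xi_i-\xi_j|^2}\Bigr)\le C\Bigl(\frac{\ell_1^2\ell_j^2}{N^2\Phi}+\Phi\Bigr)\le C\Phi .
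\]

So there is a level $\lambda\le C\Phi$ such that $|\omega|\ge Me^{-\lambda}$ on every $\partial B_j$, and on the part of every $S_j$ outside the light disks. A component of $\{|\omega|<Me^{-\lambda}\}$ which meets a light disk lies inside it, and so contains only one node. Any other component misses all the circles $S_j$, and so contains at most one node. The nodes are therefore isolated at level $\lambda$.

Finally, two light nodes are at least $2/N$ apart, a heavy node $x_j$ is at distance $\varepsilon_j\ge8/N$ from $\T$, and heavy nodes $x_i,x_j$ with $j\ge2$ are at least $L_j/16\ge\varepsilon_j$ apart. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

The lower bounds are contained in Theorem \ref{thm:lower}. For the upper bounds we again use Lemma \ref{lem:iso}.

(a) Put $a=\ell_1$, $b=\ell_2$, $\alpha=a/N$, $\beta=b/N$, $x_1=1$ and $x_2=-1$. Let $S$ be the circle or line in the $z$-plane given by $|w|=b/a$, where $w=\frac{1+z}{1-z}$. It separates $x_1$ from $x_2$.

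If $n=2$, then $|\omega|=2^N|w|^b/|1+w|^N\ge2^N\alpha^a\beta^b$ on $S$, while $M=2^N\alpha^{a/2}\beta^{b/2}$. The nodes are thus isolated at level $-\frac12(a\log\alpha+b\log\beta)=\Lambda(a,b)$.

If $n\ge3$, take the measure $\nu$ of Lemma \ref{lem:U}(iii), which has mass $n-2$. Cut $\T$ into $n-2$ arcs of mass one, and in each arc choose a point of $\widetilde E$ halving its mass. Call these points $x_3,\dots,x_n$. Their angular distances are at least $2\pi/N$. So the disks $B_j=\{|z-x_j|\le1/N\}$, $j\ge3$, are disjoint, and by Lemma \ref{lem:U}(iii) they do not contain $\pm1$.

For $|z|\le3$, the function $\zeta\mapsto\log\max\{|z-\zeta|,1/N\}$ has total variation $O(\log N)$ on $\T$. Its sum over $x_3,\dots,x_n$ therefore differs from its $\nu$-integral by $O(\log N)$. This integral differs from $\int\log|z-\zeta|\,d\nu$ by $O(1)$, since $d\nu\le N\,d\theta/2\pi$. Hence
\[
\log|\omega(z)|=U_0-\widetilde U(z)-\sum_{j\ge3}\log^+\frac1{N|z-x_j|}+O(\log N),\qquad|z|\le3 .
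\]
By Lemma \ref{lem:U}, we have $\widetilde U\ge0$ on $\T$, $\widetilde U\le C$ on each $\partial B_j$, and $\widetilde U\le\Lambda(a,b)$ on $S$. Recall also that $|\omega|\ge M$ for $|z|\ge3$. With $\lambda=\Lambda(a,b)+C\log N$, it follows that $|\omega|\ge Me^{-\lambda}$ on each $\partial B_j$ and on $S\setminus\bigcup B_j$. As in Section \ref{sec:upper}, the nodes are isolated at level $\lambda$.

(b) Let $\omega_0$ be the polynomial constructed in (a) for the degree $N/q$ and $a=b=\ell$. Its zeros are isolated at level
\[
\lambda=\frac N{2q}\,\psi\Bigl(\frac{2q\ell}N\Bigr)+C\log N .
\]
The polynomial $\omega(z)=\omega_0(z^q)$ has its zeros on $\T$, with the required multiplicities, and has the same maximum $M$ on $\T$. Since $a=b$, the origin lies on $S$ and outside the disks $B_j$. Thus the components of $\{|\omega_0|<Me^{-\lambda}\}$ omit $0$. They are simply connected, so $z\mapsto z^q$ maps each component of $\{|\omega|<Me^{-\lambda}\}$ bijectively onto one of them. The zeros of $\omega$ are therefore isolated at level $\lambda$ as well.

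The last assertion follows from $\psi(t)=t^2/2+O(t^4)$, because the simple nodes contribute at most $\frac12$ to $\frac1{2N}\sum_{j\ge2}\ell_j^2$. \qed

\end{document}
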